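\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\title{A One-Step Analysis of Accelerated Gradient Methods\\
for Nonconvex and Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ghadimi and Lan on the convergence of
the accelerated gradient (AG) method for smooth, possibly nonconvex, functions.
It covers all the stepsize policies in their theorem, with the same constants.
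The nonconvex bound is obtained by adding two elementary inequalities for a
single iteration, and the iterates are never expanded in terms of past
gradients. Since the resulting inequality holds from an arbitrary state of the
method, the stochastic theorem follows from it by one more use of Taylor's
inequality, with a smaller variance term. We also derive the deterministic and
stochastic composite bounds from one common inequality.
\end{abstract}

\section{Introduction}

The accelerated gradient (AG) method, introduced by Nesterov \cite{Nes83} in
1983, addresses the problem
\begin{equation}\label{prob}
\Psi^*=\inf_{x\in\R^n}\Psi(x),
\end{equation}
where $\Psi$ is bounded below and, for some $L>0$,
\begin{equation}\label{lip}
\|\nabla\Psi(u)-\nabla\Psi(z)\|\le L\|u-z\|\qquad\forall u,z\in\R^n .
\end{equation}
If $\Psi$ is convex and has a minimizer, the optimality gap after $N$ steps is
$O(1/N^2)$. Thirty years later, Ghadimi and Lan \cite{GL} showed that a form of
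the method with three stepsize sequences also works without convexity. Their
main theorem, restated as Theorem~\ref{main} below, bounds the smallest squared
gradient norm along the trajectory for general stepsizes. Suitable choices give
$O(1/N)$ for nonconvex and $O(1/N^3)$ for convex functions. Three further
theorems of \cite{GL} treat composite and stochastic problems.

The difficulty in the nonconvex case is that the gradient is evaluated at one
point and applied at another. To control the distance between these points,
the proof in \cite{GL} solves a recursion and writes their difference as a
combination of all earlier gradients. It then normalizes the coefficients by a
summation identity, applies Jensen's inequality to the whole history, and
interchanges a double sum. The computation is repeated with noise terms for the
stochastic method.

Later work has weakened the smoothness assumption \cite{YHL,YL}, or changed the
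algorithm by adding a separate descent step \cite{GLZ15}. Closer to this paper
are the potential-function analyses of heavy-ball momentum \cite{LGY,Def},
schedule-free methods \cite{Bro,CK}, and Nesterov momentum with random
parameters \cite{Her}. Their potentials combine objective values with squared
distances between iterates, as ours do. They concern other iterations or
particular parameter choices, and we know of no proof of the general nonconvex
statement of \cite{GL} other than the original one.

This paper simplifies the analysis in three respects. First, we prove the
nonconvex statement by showing that a two-term potential decreases at every
step. The constant in the theorem turns out to be exactly the coefficient in
this decrease. None of the four operations on the history listed above is
needed. We keep from \cite{GL} the elementary descent estimate \eqref{descent}.
Absorbing its error into a contracting squared distance is an idea familiar
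from error feedback \cite{SK}, and weights defined by a backward recursion are
used in nonconvex variance reduction \cite{RSPS}. For the convex statement we
give the classical potential argument (see \cite{Tse,BG}), and claim no novelty.

Second, we obtain the stochastic theorems from the deterministic one-step
inequalities instead of proving them again. For smooth problems, noise raises
the expected potential by at most half its curvature times the variance. For
composite problems, a noisy step is an exact step for a linearly perturbed
objective. Both reductions improve constants in \cite{GL}.

Third, for the explicit nonconvex rate $6L[\Psi(x_0)-\Psi^*]/N$ of \cite{GL},
we show that a potential with a constant weight is enough. This argument allows
arbitrary averaging parameters and a wider range of stepsizes.

Section~\ref{sec:det} treats exact gradients, Section~\ref{sec:sto} treats
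stochastic gradients, and Section~\ref{sec:end} concludes. The proof of the
main theorem is contained in Subsection~\ref{sec:smooth}. No result from the
cited papers is used in any proof.

\section{The AG method with exact gradients}\label{sec:det}

We prove the main theorem in Subsection~\ref{sec:smooth} and its composite
counterpart in Subsection~\ref{sec:comp}. Both use Taylor's inequality
\begin{equation}\label{taylor}
|\Psi(u)-\Psi(z)-\langle\nabla\Psi(z),u-z\rangle|\le\frac L2\|u-z\|^2,
\end{equation}
which follows by integrating \eqref{lip} along the segment from $z$ to $u$.

\subsection{Smooth objective functions}\label{sec:smooth}

We write $y_k$ and $z_k$ for the points called $x_k^{ag}$ and $x_k^{md}$ in
\cite{GL}.

\begin{algo}[AG method]\label{ag}
Choose $x_0=y_0\in\R^n$, $\alpha_1=1$, $\alpha_k\in(0,1)$ for $k\ge2$, and
$\beta_k,\lambda_k>0$. For $k=1,2,\dots$, compute
\begin{align}
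z_k&=(1-\alpha_k)y_{k-1}+\alpha_kx_{k-1}, & g_k&=\nabla\Psi(z_k),\label{mix}\\
x_k&=x_{k-1}-\lambda_kg_k, & y_k&=z_k-\beta_kg_k.\label{step}
\end{align}
\end{algo}

The difference $d_k:=x_k-y_k$ satisfies $d_0=0$ and
\begin{equation}\label{gap}
x_{k-1}-z_k=(1-\alpha_k)d_{k-1},\qquad
d_k=(1-\alpha_k)d_{k-1}+(\beta_k-\lambda_k)g_k .
\end{equation}
The bounds are stated in terms of
\[
\Gamma_k:=\prod_{j=2}^k(1-\alpha_j),\qquad
\gamma_k:=\frac{\beta_k(1-L\beta_k)}{\Gamma_k},\qquad
S_N:=\sum_{k=1}^N\gamma_k ,
\]
where $\Gamma_1=1$.

\begin{theorem}[{\cite[Theorem 1]{GL}}]\label{main}
Run Algorithm~\ref{ag} for $N\ge1$ steps.
\begin{itemize}
\item[a)] If
\begin{equation}\label{Ck}
C_k:=1-L\lambda_k-\frac{L(\lambda_k-\beta_k)^2}{2\alpha_k\Gamma_k\lambda_k}
\sum_{\tau=k}^N\Gamma_\tau>0,\qquad k=1,\dots,N,
\end{equation}
then
\[
\min_{1\le k\le N}\|g_k\|^2\le\frac{\Psi(x_0)-\Psi^*}{\sum_{k=1}^N\lambda_kC_k}.
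\]
\item[b)] If $\Psi$ is convex with a minimizer $x^*$, and
\begin{gather}
\alpha_k\lambda_k\le\beta_k<1/L,\label{small}\\
\alpha_k/(\lambda_k\Gamma_k)\ \text{ is nonincreasing in }k,\label{mono}
\end{gather}
then
\[
\min_{1\le k\le N}\|g_k\|^2\le\frac{\|x_0-x^*\|^2}{\lambda_1S_N},\qquad
\Psi(y_N)-\Psi^*\le\frac{\Gamma_N\|x_0-x^*\|^2}{2\lambda_1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
a) Put $w_0:=1$ and $w_k:=\sum_{\tau=k}^N\Gamma_\tau/\Gamma_k$, so that
$w_{k-1}=1+(1-\alpha_k)w_k$ for $1\le k\le N$. Let
\[
V_k:=\Psi(x_k)+\frac{Lw_k}{2}\|d_k\|^2 .
\]
By \eqref{lip} and \eqref{gap}, $\|\nabla\Psi(x_{k-1})-g_k\|\le L\|d_{k-1}\|$.
Hence \eqref{taylor} at $x_{k-1}$ and $ab\le(a^2+b^2)/2$ give
\begin{align}
\Psi(x_k)-\Psi(x_{k-1})
&\le-\lambda_k\|g_k\|^2+L\lambda_k\|g_k\|\,\|d_{k-1}\|
   +\frac{L\lambda_k^2}{2}\|g_k\|^2\notag\\
&\le-\lambda_k(1-L\lambda_k)\|g_k\|^2+\frac L2\|d_{k-1}\|^2.\label{descent}
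\end{align}
By \eqref{gap}, $d_k$ is a convex combination of the two vectors $d_{k-1}$ and
$(\beta_k-\lambda_k)g_k/\alpha_k$, so
\begin{equation}\label{contract}
\|d_k\|^2\le(1-\alpha_k)\|d_{k-1}\|^2
+\frac{(\lambda_k-\beta_k)^2}{\alpha_k}\|g_k\|^2 .
\end{equation}
Adding $Lw_k/2$ times \eqref{contract} to \eqref{descent} gives exactly
\begin{equation}\label{Vstep}
V_k\le V_{k-1}-\lambda_kC_k\|g_k\|^2 .
\end{equation}
Sum over $k$, and use $V_0=\Psi(x_0)$ and $V_N\ge\Psi^*$.

b) Put $\kappa_k:=(L\beta_k^2+\alpha_k\lambda_k)/2$ and
\[
W_0:=\frac{\|x_0-x^*\|^2}{2\lambda_1},\qquad
W_k:=\frac1{\Gamma_k}\Big[\Psi(y_k)-\Psi^*
+\frac{\alpha_k}{2\lambda_k}\|x_k-x^*\|^2\Big].
\]
The point $v_k:=(1-\alpha_k)y_{k-1}+\alpha_kx^*$ satisfies
$v_k-z_k=\alpha_k(x^*-x_{k-1})$. Bounding $\Psi(y_k)$ by \eqref{taylor} at
$z_k$, expanding $\|x_k-x^*\|^2$, and then using convexity, we get
\begin{multline}\label{convex}
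\Psi(y_k)+\frac{\alpha_k}{2\lambda_k}\big(\|x_k-x^*\|^2-\|x_{k-1}-x^*\|^2\big)
+(\beta_k-\kappa_k)\|g_k\|^2\\
\le\Psi(z_k)+\langle g_k,v_k-z_k\rangle\le\Psi(v_k)
\le(1-\alpha_k)\Psi(y_{k-1})+\alpha_k\Psi^*.
\end{multline}
Subtract $\Psi^*$ and divide by $\Gamma_k$. By \eqref{mono} if $k\ge2$, and by
$\alpha_1=\Gamma_1=1$ if $k=1$,
\begin{equation}\label{Wstep}
W_k\le W_{k-1}-\frac{\beta_k-\kappa_k}{\Gamma_k}\|g_k\|^2 .
\end{equation}
Under \eqref{small} we have $(\beta_k-\kappa_k)/\Gamma_k\ge\gamma_k/2>0$. Thus
$W_N+\frac12\sum_{k=1}^N\gamma_k\|g_k\|^2\le W_0$, and both bounds follow from
$W_N\ge[\Psi(y_N)-\Psi^*]/\Gamma_N\ge0$.
\end{proof}

Two features of this proof deserve mention. First, it explains the tail sum in
\eqref{Ck}. The quantity $\|d_{k-1}\|^2$ is charged once in \eqref{descent},
and a fraction $1-\alpha_k$ of it survives in \eqref{contract}, so its total
cost obeys $w_{k-1}=1+(1-\alpha_k)w_k$. Second, \eqref{Vstep} and \eqref{Wstep}
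do not depend on how the pair $(x_{k-1},y_{k-1})$ was produced. They can
therefore be reused after noisy steps, which is not true of the expansion of
$d_k$ in exact past gradients.

The explicit rates of \cite{GL} follow by substitution.

\begin{corollary}\label{rates}
Let $\alpha_k=2/(k+1)$ and $\beta_k=1/(2L)$.
\begin{itemize}
\item[a)] If $|\lambda_k-\beta_k|\le\alpha_k\beta_k/4$, then
$\min_{k\le N}\|g_k\|^2\le5L[\Psi(x_0)-\Psi^*]/N$.
\item[b)] If $\Psi$ is convex with a minimizer $x^*$ and $\lambda_k=k\beta_k/2$,
then
\[
\min_{k\le N}\|g_k\|^2\le\frac{96L^2\|x_0-x^*\|^2}{N(N+1)(N+2)},\qquad
\Psi(y_N)-\Psi^*\le\frac{4L\|x_0-x^*\|^2}{N(N+1)} .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Here $\Gamma_k=2/k-2/(k+1)$, so $w_k\le k+1=2/\alpha_k$. In case a),
\[
\lambda_kC_k=\frac1{4L}-L(\lambda_k-\beta_k)^2\Big(1+\frac{w_k}{2\alpha_k}\Big)
\ge\frac1{4L}-\frac1{32L}>\frac1{5L}.
\]
In case b), \eqref{small} holds, $\alpha_k/(\lambda_k\Gamma_k)=4L$, and
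$S_N=N(N+1)(N+2)/(24L)$.
\end{proof}

If only the $O(1/N)$ rate is wanted, $\Gamma_k$ and $w_k$ can be dispensed with
by measuring the objective at $y_k$. The resulting potential has the form used
in \cite[Lemma 4]{Her} for a randomized continuous-time process.

\begin{proposition}\label{wide}
Let $\{\alpha_k\}$ be any sequence allowed in Algorithm~\ref{ag}, let
$\beta_k=1/(2L)$, and let $|\lambda_k-\beta_k|\le\sqrt{\alpha_k}\,\beta_k/4$.
Then $\min_{k\le N}\|g_k\|^2\le6L[\Psi(x_0)-\Psi^*]/N$.
\end{proposition}

\begin{proof}
Use \eqref{taylor} at $z_k$ to bound $\Psi(y_k)$ from above and $\Psi(y_{k-1})$
from below. Since $z_k-y_{k-1}=\alpha_kd_{k-1}$,
\begin{align*}
\Psi(y_k)-\Psi(y_{k-1})
&\le-\frac3{8L}\|g_k\|^2+\alpha_k\langle g_k,d_{k-1}\rangle
+\frac{L\alpha_k^2}2\|d_{k-1}\|^2\\
&\le-\Big(\frac38-\frac16\Big)\frac{\|g_k\|^2}{L}+2L\alpha_k^2\|d_{k-1}\|^2 .
\end{align*}
Add $2L$ times \eqref{contract}. As $\alpha_k^2\le\alpha_k$ and
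$\frac38-\frac16-\frac1{32}>\frac16$, the quantity $\Psi(y_k)+2L\|d_k\|^2$
decreases by at least $\|g_k\|^2/(6L)$ in step $k$. It starts at $\Psi(x_0)$
and never falls below $\Psi^*$.
\end{proof}

Corollary 1 of \cite{GL} gives this bound for $\alpha_k=2/(k+1)$ and
$0\le\lambda_k-\beta_k\le\alpha_k\beta_k/4$.

\subsection{Composite objective functions}\label{sec:comp}

Consider now $\Phi:=\Psi+\cX$, where $\cX$ is proper, closed and convex, and
$\Psi=f+h$. The gradients of $f$ and $h$ have Lipschitz constants $L_f$ and
$L_h$, the function $h$ is convex, and $L=L_f+L_h$. Taylor's inequality for $f$
and $h$ and the convexity of $h$ give
\begin{equation}\label{curv}
-\frac{L_f}2\|u-z\|^2\le\Psi(u)-\Psi(z)-\langle\nabla\Psi(z),u-z\rangle
\le\frac L2\|u-z\|^2 .
\end{equation}
We suppose that $\Phi$ has a minimizer $x^*$, write $\Phi^*:=\Phi(x^*)$, and set
\[
\cP(x,g,c):=\operatorname*{argmin}_{u}
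\Big\{\langle g,u\rangle+\cX(u)+\frac1{2c}\|u-x\|^2\Big\},\qquad c>0 .
\]

\begin{assumption}\label{bounded}
The point $x_0$ and all values of $\cP$ have norm at most $M$.
\end{assumption}

In \cite{GL} only the bound on $\cP$ is stated, but the proof there also uses
$\|x_0\|\le M$ in its first iteration. We return to general $x_0$ after
Theorem~\ref{comp}.

\begin{algo}[Composite AG method]\label{cag}
In Algorithm~\ref{ag}, use
$x_k=\cP(x_{k-1},g_k,\lambda_k)$ and $y_k=\cP(z_k,g_k,\beta_k)$
in place of \eqref{step}.
\end{algo}

Stationarity is measured by the gradient mapping
$\cG_k:=[z_k-\cP(z_k,g_k,\beta_k)]/\beta_k$. The next lemma takes the place of
\eqref{convex}. Its chain of inequalities follows Tseng's convex analysis
\cite{Tse}, and a similar quadratic identity handles the nonconvex error in
\cite[Lemma 2.4]{LMS}. Terms with the factor $1-\alpha_1=0$ are read as zero.

\begin{lemma}\label{onestep}
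Suppose that \eqref{curv} holds and $\alpha_k\lambda_k\le\beta_k$. For every
$u$, one step of Algorithm~\ref{cag} from any pair $(x_{k-1},y_{k-1})$ satisfies
\begin{multline*}
\Phi(y_k)+\frac{\alpha_k}{2\lambda_k}\big(\|x_k-u\|^2-\|x_{k-1}-u\|^2\big)
+\frac{1-L\beta_k}{2\beta_k}\|y_k-z_k\|^2\\
\le(1-\alpha_k)\Phi(y_{k-1})+\alpha_k\Big[\Phi(u)+\frac{L_f}2r_k(u)\Big],
\end{multline*}
where $r_k(u):=(1-\alpha_k)\|y_{k-1}-u\|^2+\alpha_k\|x_{k-1}-u\|^2$.
\end{lemma}

\begin{proof}
Omit the index of $\alpha_k,\beta_k,\lambda_k,z_k$. The function
$\ell(p):=\Psi(z)+\langle g_k,p-z\rangle+\cX(p)$ is convex, and the point
$\tilde y:=(1-\alpha)y_{k-1}+\alpha x_k$ satisfies
$\tilde y-z=\alpha(x_k-x_{k-1})$. We have
\begin{align*}
\Phi(y_k)+\frac{1-L\beta}{2\beta}\|y_k-z\|^2
&\le\ell(y_k)+\frac{\|y_k-z\|^2}{2\beta}
\le\ell(\tilde y)+\frac{\|\tilde y-z\|^2}{2\beta}\\
&\le(1-\alpha)\ell(y_{k-1})
+\alpha\Big[\ell(x_k)+\frac{\|x_k-x_{k-1}\|^2}{2\lambda}\Big]\\
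&\le(1-\alpha)\ell(y_{k-1})
+\alpha\Big[\ell(u)+\frac{\|u-x_{k-1}\|^2-\|u-x_k\|^2}{2\lambda}\Big].
\end{align*}
The first inequality is \eqref{curv}, and the second is the minimality of
$y_k$. The third uses convexity and $\alpha\lambda\le\beta$. The fourth holds
because $x_k$ minimizes the $(1/\lambda)$-strongly convex function
$\ell+\|\cdot-x_{k-1}\|^2/(2\lambda)$. To finish, insert
$\ell\le\Phi+\frac{L_f}2\|\cdot-z\|^2$, which is \eqref{curv} again, and note
that
\[
(1-\alpha)\|y_{k-1}-z\|^2+\alpha\|u-z\|^2
=\alpha\big[\alpha(1-\alpha)\|x_{k-1}-y_{k-1}\|^2+\|u-z\|^2\big]
=\alpha\,r_k(u).\qedhere
\]
\end{proof}

\begin{theorem}\label{comp}
Suppose that Assumption~\ref{bounded}, \eqref{small} and \eqref{mono} hold, and
put $\rho:=L_f(\|x^*\|^2+M^2)$. Then Algorithm~\ref{cag} satisfies
\[
\min_{1\le k\le N}\|\cG_k\|^2\le\frac2{S_N}
\Big[\frac{\|x_0-x^*\|^2}{2\lambda_1}+\frac{\rho}{\Gamma_N}\Big].
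\]
If $L_f=0$, then also $\Phi(y_N)-\Phi^*\le\Gamma_N\|x_0-x^*\|^2/(2\lambda_1)$.
\end{theorem}

\begin{proof}
Assumption~\ref{bounded} gives $\frac{L_f}2r_k(x^*)\le\rho$. So
Lemma~\ref{onestep} with $u=x^*$ has the form of \eqref{convex}, with the
optimal value raised by $\rho$. Define
\[
U_0:=\frac{\|x_0-x^*\|^2}{2\lambda_1},\qquad
U_k:=\frac1{\Gamma_k}\Big[\Phi(y_k)-\Phi^*-\rho
+\frac{\alpha_k}{2\lambda_k}\|x_k-x^*\|^2\Big].
\]
Subtracting $\Phi^*+\rho$, dividing by $\Gamma_k$ and using \eqref{mono}, we
obtain
\begin{equation}\label{Ustep}
U_k\le U_{k-1}-\frac{\gamma_k}{2\beta_k^2}\|y_k-z_k\|^2 .
\end{equation}
Since $z_k-y_k=\beta_k\cG_k$, summation gives
$[\Phi(y_N)-\Phi^*]/\Gamma_N+\frac12\sum_{k=1}^N\gamma_k\|\cG_k\|^2
\le U_0+\rho/\Gamma_N$. Both terms on the left are nonnegative.
\end{proof}

This is Theorem 2 of \cite{GL} with $M^2$ in place of $2M^2$. The bound on
$x_0$ is used only for $r_1(x^*)=\|x_0-x^*\|^2$. For arbitrary $x_0$, this
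theorem and Theorem~\ref{scomp} below therefore hold with
$\frac{L_f}2\|x_0-x^*\|^2$ added to the term $\|x_0-x^*\|^2/(2\lambda_1)$.

\section{The AG method with stochastic gradients}\label{sec:sto}

This section derives the two stochastic theorems of \cite{GL} from the
inequalities already proved. The oracle is the one used there, with the
conditioning made explicit.

\begin{assumption}\label{oracle}
Called at a point $z$, the oracle returns a random vector $G$. Conditionally on
all earlier calls, $\E G=\nabla\Psi(z)$ and
$\E\|G-\nabla\Psi(z)\|^2\le\sigma^2$.
\end{assumption}

We still write $g_k=\nabla\Psi(z_k)$, and $\E_k$ denotes expectation
conditional on the first $k-1$ iterations. The output index
$R\in\{1,\dots,N\}$ is drawn independently of the oracle, with probabilities
$p_1,\dots,p_N$.

\subsection{Stochastic smooth objective functions}

\begin{algo}[Randomized stochastic AG method]\label{sag}
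In \eqref{step}, replace $g_k$ by the answer $G_k$ of the oracle at $z_k$.
Return $(z_R,y_R)$.
\end{algo}

By \eqref{lip} and induction the iterates are square integrable, so the
expectations below are finite. Potentials with additive noise terms are common
in stochastic optimization (see, e.g., \cite{TB}). Here the noise term can be
read off from the following fact. If $F$ is determined by the first $k-1$
iterations and has a $K$-Lipschitz gradient, then Taylor's inequality at $g_k$,
whose linear term has mean zero, gives
\begin{equation}\label{noise}
\E_kF(G_k)\le F(g_k)+\frac{K\sigma^2}2 .
\end{equation}

\begin{theorem}\label{ssmooth}
Run Algorithm~\ref{sag} under Assumption~\ref{oracle}.
\begin{itemize}
\item[a)] If \eqref{Ck} holds and $p_k=\lambda_kC_k/\sum_{j=1}^N\lambda_jC_j$,
then, with $w_k=\sum_{\tau=k}^N\Gamma_\tau/\Gamma_k$,
\[
\E\|g_R\|^2\le
\frac{\Psi(x_0)-\Psi^*+\frac{L\sigma^2}2
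\sum_{k=1}^N\big[\lambda_k^2+w_k(\lambda_k-\beta_k)^2\big]}
{\sum_{k=1}^N\lambda_kC_k}.
\]
\item[b)] Let $\Psi$ be convex with a minimizer $x^*$. Suppose that
\eqref{mono} holds, $\alpha_k\lambda_k\le L\beta_k^2$, $\beta_k<1/L$, and
$p_k=\gamma_k/S_N$. Then
\[
\E\|g_R\|^2\le\frac{B_N}{S_N},\qquad
\E[\Psi(y_R)-\Psi^*]\le\sum_{k=1}^Np_k\Gamma_kB_k,
\]
where $B_k:=\|x_0-x^*\|^2/(2\lambda_1)+L\sigma^2\sum_{j=1}^k\beta_j^2/\Gamma_j$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Given the past, $V_k=F(G_k)$ with
\[
F(G)=\Psi(x_{k-1}-\lambda_kG)
+\frac{Lw_k}2\|x_{k-1}-z_k-(\lambda_k-\beta_k)G\|^2 .
\]
We may take $K=L\lambda_k^2+Lw_k(\lambda_k-\beta_k)^2$. The value $F(g_k)$ is
the potential after an exact step, so \eqref{Vstep} and \eqref{noise} give
\[
\E_kV_k\le V_{k-1}-\lambda_kC_k\|g_k\|^2
+\frac{L\sigma^2}2\big[\lambda_k^2+w_k(\lambda_k-\beta_k)^2\big].
\]
Take expectations, sum, and use $\E\|g_R\|^2=\sum_kp_k\E\|g_k\|^2$.

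b) In the same way, $W_k$ is a function of $G_k$ with
$K=(L\beta_k^2+\alpha_k\lambda_k)/\Gamma_k=2\kappa_k/\Gamma_k$. Since
$\kappa_k\le L\beta_k^2$, \eqref{Wstep} and \eqref{noise} give
\[
\E_kW_k\le W_{k-1}-\gamma_k\|g_k\|^2+L\sigma^2\beta_k^2/\Gamma_k .
\]
Hence $\E[\Psi(y_k)-\Psi^*]/\Gamma_k+\sum_{j\le k}\gamma_j\E\|g_j\|^2\le B_k$
for every $k$, which implies both bounds.
\end{proof}

Part b) is Theorem 3.b) of \cite{GL}. Part a) strengthens their Theorem 3.a),
which has $w_k/\alpha_k$ in place of $w_k$ in the numerator.

\subsection{Stochastic composite objective functions}

We return to the setting of Subsection~\ref{sec:comp}. The mapping $\cG_k$ is
still defined with the exact gradient $g_k$.

\begin{algo}[Randomized stochastic composite AG method]\label{scag}
In both updates of Algorithm~\ref{cag}, replace $g_k$ by the average $G_k$ of
$m_k$ answers of the oracle at $z_k$. Return $(z_R,y_R)$.
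\end{algo}

The errors of different calls are orthogonal in expectation. Thus
$\delta_k:=G_k-g_k$ satisfies $\E_k\delta_k=0$ and
$\E_k\|\delta_k\|^2\le\sigma^2/m_k$. As in \cite{GLZ13}, we compare the noisy
proximal point with the exact one.

\begin{theorem}\label{scomp}
Suppose that the hypotheses of Theorem~\ref{comp} and Assumption~\ref{oracle}
hold, and let $p_k=\gamma_k/S_N$. Put
\[
D_k:=\frac{\|x_0-x^*\|^2}{2\lambda_1}
+\sigma^2\sum_{j=1}^k\frac{\beta_j(5-L\beta_j)}{4\Gamma_jm_j}.
\]
Then Algorithm~\ref{scag} satisfies
\[
\E\|\cG_R\|^2\le\frac6{S_N}\Big[D_N+\frac\rho{\Gamma_N}\Big].
\]
If $L_f=0$, then also $\E[\Phi(y_R)-\Phi^*]\le\sum_{k=1}^Np_k\Gamma_kD_k$.
\end{theorem}

\begin{proof}
Step $k$ is an exact step for $\Psi+\langle\delta_k,\cdot\rangle$, which also
satisfies \eqref{curv}. Apply Lemma~\ref{onestep} to this function with
$u=x^*$. With $v_k=(1-\alpha_k)y_{k-1}+\alpha_kx^*$, inequality \eqref{Ustep}
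becomes
\[
U_k\le U_{k-1}-\frac{\gamma_k}{2\beta_k^2}\|y_k-z_k\|^2
+\frac{\langle\delta_k,v_k-y_k\rangle}{\Gamma_k}.
\]
Let $\hat y_k:=\cP(z_k,g_k,\beta_k)=z_k-\beta_k\cG_k$. Adding the optimality
inequalities of $y_k$ and $\hat y_k$ gives
$\|y_k-\hat y_k\|^2\le\beta_k\langle\delta_k,\hat y_k-y_k\rangle$, so
$\|y_k-\hat y_k\|\le\beta_k\|\delta_k\|$. Since $v_k$ and $\hat y_k$ are
determined by the past,
\[
\E_k\langle\delta_k,v_k-y_k\rangle
=\E_k\langle\delta_k,\hat y_k-y_k\rangle\le\beta_k\sigma^2/m_k .
\]
Also, $\|a+b\|^2\le3\|a\|^2+\frac32\|b\|^2$ gives
$\|y_k-z_k\|^2/\beta_k^2\ge\frac13\|\cG_k\|^2-\frac12\|\delta_k\|^2$. Therefore
\[
\E_kU_k\le U_{k-1}-\frac{\gamma_k}6\|\cG_k\|^2
+\Big(\frac{\beta_k}{\Gamma_k}+\frac{\gamma_k}4\Big)\frac{\sigma^2}{m_k}.
\]
Summing, we get
$\E[\Phi(y_k)-\Phi^*]/\Gamma_k+\frac16\sum_{j\le k}\gamma_j\E\|\cG_j\|^2
\le D_k+\rho/\Gamma_k$ for every $k$. This implies both bounds.
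\end{proof}

With $t_j=1-L\beta_j\in(0,1)$, Theorem 4 of \cite{GL} has the larger quantities
$8$, $2M^2$ and $4/t_j+t_j$ where Theorem~\ref{scomp} has $6$, $M^2$ and
$5-L\beta_j=4+t_j$.

\section{Concluding remarks}\label{sec:end}

The nonconvex theorem of Ghadimi and Lan is a weighted sum of the descent
estimate \eqref{descent} and the two-point convexity inequality
\eqref{contract}. The ingredients are standard, and unrolling \eqref{contract}
would recover their bound on $\|d_k\|^2$. The simplification comes from not
unrolling it. This removes the history of the method from the proof, and lets
the stochastic theorem follow from the deterministic inequality. The orders of
convergence are those of \cite{GL}, while several constants and the range of
stepsizes in Proposition~\ref{wide} are improved.

\end{document}
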